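# Parallel Composition of Bi-Fuzzy Discrete Event Systems and the Cost of Dropping Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng and Qiu proved that, for normal convex degrees, the intersection of the languages generated by two $n$-state bi-fuzzy discrete event systems (BFDESs) is generated by their $n^2$-state parallel composition. We show that no construction can replace this one when convexity is dropped. There are two 2-state systems, with crisp events and continuous normal initial degrees, whose intersection is generated by no finite BFDES. For upper semicontinuous normal degrees and a fixed set of at least three events, the worst-case number of states needed to approximate the intersection within $\varepsilon\le 1/8$ lies between $(n-1)!/(4\varepsilon)$ and $2^{O(n\log n)}/\varepsilon$. Moreover, any single upper semicontinuous normal non-convex degree $\nu$ on $[0,1]$ forces $2^{\Omega(n^2)}$ states when intersected with a suitable $n$-state convex system over two events. This is tight when $\nu(0)=1$, and the same bounds apply to supervisor realization.

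## I. Introduction

Discrete event systems are usually built by composing components, and a supervisor is attached to a plant by the same operation. Lin and Ying [2] and Qiu [3] formulated parallel composition for fuzzy systems. Deng and Qiu [1] extended it to BFDESs, whose states and transitions carry type-2 fuzzy degrees. Their Proposition 4 states that, over a common event set,
$$L_{G_0\|G_1}(s)=L_{G_0}(s)\sqcap L_{G_1}(s). \tag{1}$$
Their realization of supervisors by automata rests on (1).

The degrees in [1] are normal and convex. It is natural to try to remove convexity, because Example 1 of [1] obtains degrees by counting the votes of experts, and experts may disagree. If half of them call a transition impossible and half call it certain, the normalized count is
$$\nu_0=\frac10+\frac11,$$
which is not convex.

Mizumoto and Tanaka [4] observed that non-convex degrees violate the distributive laws, so one expects (1) to fail for the product automaton. That leaves open whether some other automaton generates the right-hand side, and how large it must be.

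The closest earlier results are positive. Over distributive lattices the product construction works [7]. The algebra of arbitrary type-2 degrees is locally finite [6], so two BFDESs always have finitely many accessible state pairs. In such a setting an automaton can attach the required value to each pair as a final weight; see [8] for weighted automata without distributivity. A *generated* language, however, has no final weights, and every state contributes to it at every step. We know of no earlier lower bound or non-closure result for intersections of generated bi-fuzzy languages.

The paper makes three contributions.

1. In Section III, we prove that the generated languages of BFDESs with normal degrees are not closed under intersection. For upper semicontinuous normal degrees, the worst-case cost of approximation within $\varepsilon$ has order $1/\varepsilon$ for fixed $n\ge2$. Over a fixed set of at least three events, its dependence on $n$ is $2^{\Theta(n\log n)}$.
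2. In Section IV, we prove that no class of normal degrees strictly containing the normal convex ones admits composition of polynomial size. For a convex system and the single degree $\nu_0$, the cost is $2^{\Theta(n^2)}$ over any fixed set of at least two events. We transfer this bound to supervisors.
3. In Section V, a numerical example compares the true intersection with the product automaton.

Section II collects the tools, and Section VI concludes.

## II. Preliminaries

A *degree* is a function $\mu:J\to[0,1]$. Here $J=[0,1]$ unless stated otherwise; the other case of interest is a finite $J\subset[0,1]$ containing $0$ and $1$. The notation $\frac hu$ means membership $h$ at the point $u$. A degree is *normal* if it attains the value $1$, and *convex* if $\mu(v)\ge\min\{\mu(u),\mu(w)\}$ whenever $u\le v\le w$. As in [1], NCFD is the set of normal convex degrees. A degree is *$r$-level* if it is normal, upper semicontinuous, and takes values in $\{0,1/r,\dots,1\}$.

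The meet and join are
$$(\mu\sqcap\nu)(u)=\sup_{\min(v,w)=u}\min\{\mu(v),\nu(w)\},\qquad (\mu\sqcup\nu)(u)=\sup_{\max(v,w)=u}\min\{\mu(v),\nu(w)\}.$$
Both are associative, commutative and idempotent, and both preserve NCFD [4]. On normal degrees, $\frac10$ is neutral for $\sqcup$ and absorbing for $\sqcap$, and $\frac11$ is neutral for $\sqcap$.

Put $\mu^L(u)=\sup_{v\le u}\mu(v)$ and $\mu^R(u)=\sup_{v\ge u}\mu(v)$. The following standard pointwise formulas [5] follow from the definitions:
$$\mu\sqcup\nu=\min\{\max(\mu,\nu),\mu^L,\nu^L\},\qquad \mu\sqcap\nu=\min\{\max(\mu,\nu),\mu^R,\nu^R\}. \tag{2}$$
For normal degrees, $\mu\mapsto\mu^R$ turns $\sqcup,\sqcap$ into $\max,\min$, and $\mu\mapsto\mu^L$ turns them into $\min,\max$.

**Definition 1.** An $n$-state BFDES $G$ consists of an initial row vector $x_0$ of $n$ degrees and an $n\times n$ matrix of degrees for each event. With $e$ events it has
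$$N=en^2+n$$
*entries*. The event $\sigma$ takes a state vector $x$ to $x\odot\sigma$, where $(x\odot\sigma)_j=\bigsqcup_i(x_i\sqcap\sigma_{ij})$. For a nonempty string $s$, the *generated language* $L_G(s)$ is the join of the components of the vector reached by $s$. An event is *crisp* if all its entries are $\frac10$ or $\frac11$.

Thus events are applied from left to right, as prescribed by the transition function of [1]. The empty string has degree $\frac11$ by convention, and we ignore it. In our constructions, entries that are not mentioned equal $\frac10$.

A *path* along $s$ is a sequence of $|s|+1$ states. Its *degree* is the meet of its initial entry and its transition entries. The *error* of a BFDES $H$ with respect to a language $T$ is $\sup_{s,u}|L_H(s)(u)-T(s)(u)|$. In all our lower bounds, $H$ may use arbitrary degrees.

For $0\le\alpha<1$, the *$\alpha$-cut* of $\mu$ is $\{u:\mu(u)>\alpha\}$. The cut of a meet (join) consists of the minima (maxima) of pairs of points taken from the two cuts.

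**Definition 2.** Let $\mu$ have a nonempty $\alpha$-cut $A$. The *view* of $\mu$ at $(\alpha,u)$ is

- $\bullet$ if $u\in A$;
- $\mathbf 0$ if all points of $A$ are below $u$;
- $\mathbf 1$ if all points of $A$ are above $u$;
- $\circ$ otherwise.

The views form the four-element bichain of Harding, Walker and Walker [6].

**Proposition 1.** Fix $(\alpha,u)$ and consider degrees with nonempty $\alpha$-cuts.

1. The view of a meet is the minimum of the views in the order $\mathbf 0<\bullet<\circ<\mathbf 1$. The view of a join is their maximum in the order $\mathbf 0<\circ<\bullet<\mathbf 1$.
2. An expression in $\sqcap,\sqcup$ has view $\bullet$ if and only if it has an argument of view $\bullet$ such that the result remains $\bullet$ when every other argument of view $\bullet$ is given view $\circ$.

*Proof:* See the Appendix. ∎

**Proposition 2.** Fix $(\alpha,u)$, and suppose that $L_H(\sigma)$ has a nonempty $\alpha$-cut for every event $\sigma$. Then so does every entry of $H$, and the following hold for nonempty $s$.

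1. $L_H(s)$ has view $\mathbf 1$ if and only if some path along $s$ has only entries of view $\mathbf 1$.
2. If $L_H(s)$ has view $\bullet$, then so does the degree of some path along $s$.
3. If the degree of some path along $s$ has view $\bullet$, and $L_H(s')$ has view $\mathbf 1$ for no nonempty prefix $s'$ of $s$, then $L_H(s)$ has view $\bullet$.

*Proof:* See the Appendix. ∎

## III. Composition of Bi-Fuzzy DESs without Convexity

Throughout this section, $T(s)=L_{G_0}(s)\sqcap L_{G_1}(s)$.

**Example 1.** Let all events be identity matrices. Let $G_0$ have initial vector $[\frac1{0.4},\frac1{0.8}]$, and let $G_1$ have one state of initial degree $\nu_0$. Then $T(s)=\frac10+\frac1{0.8}$, whereas the product automaton generates $\frac10+\frac1{0.4}+\frac1{0.8}$. The product exposes a value that was hidden in $G_0$, and its error is $1$.

### A. Non-Closure Theorem

**Theorem 1.**

1. There are 2-state BFDESs $G_0,G_1$, with two crisp events and continuous normal initial degrees, such that no finite BFDES generates $T$.
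2. For all $n,r\ge2$ there are $n$-state BFDESs $G_0,G_1$, with three crisp events and $r$-level initial degrees of finite support, such that every BFDES with error less than $1/(2r)$ with respect to $T$ has at least $(r-1)(n-1)!$ states.

*Proof:* One construction gives both parts.

*The degrees.* For part 1, let $n=2$, $K=\{\dots,-2,-1\}$ and $h_k=2^k$. For part 2, let $K=\{1,\dots,r\}$ and $h_k=k/r$, with $h_k=0$ for $k\le0$. In both cases put $\alpha_k=(h_{k-1}+h_k)/2$.

Choose disjoint closed intervals $V_{k,i}\subset(0,\frac12]$, for $k\in K$ and $1\le i\le n$, placed from left to right in the lexicographic order of $(k,i)$. In part 1 they are nondegenerate and $V_{k,i}\subset(2^{k-1},2^k]$. In part 2 they are single points. Let $w_k=\max V_{k,n}$.

The initial degree $\mu_{j,i}$ of state $i$ in $G_j$ has maximum $h_k$ on $V_{k,i}$ for each $k\equiv j\pmod 2$. It vanishes on the rest of $[0,\frac12]$, and $\mu_{j,i}(1)=1$. In part 1, take a triangular bump on each of these intervals and make the degree linear on $[\frac12,1]$. It is then continuous, since $h_k\to0$ as $k\to-\infty$. In part 2, let it vanish on $(\frac12,1)$.

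*The events.* Call the initial degree of state $i$ *token $i$*. In both systems, $a$ shifts the contents of states $2,\dots,n$ cyclically, $b$ exchanges the contents of states $2$ and $3$, and $c$ erases the content of state $2$. All other contents are kept, so token $1$ is never erased. For $n=2$ we take $b=a$, which is the identity, so two events suffice.

Let $m(s)$ be the largest token surviving $s$. The degree $L_{G_j}(s)$ is the join of the surviving tokens, and it equals $1$ at $u=1$. By (2), $T(s)$ is therefore the pointwise maximum of $L_{G_0}(s)$ and $L_{G_1}(s)$.

Let $k\equiv j$. Formula (2) shows that $L_{G_j}(s)=\mu_{j,m(s)}$ on $V_{k,m(s)}$. On $V_{k,i}$ with $i<m(s)$, it gives $L_{G_j}(s)\le\mu_{j,m(s)}^L=h_{k-2}$. Consequently,
$$T(s)^L(w_k)=h_k\quad(k\in K), \tag{3}$$
$$T(s)\le h_{k-2}\ \text{ on }\ (w_{k-1},w_k]\setminus V_{k,m(s)}\quad(k-1,k\in K). \tag{4}$$

*A constraint on paths.* Let $H$ generate $T$ in part 1, or have error less than $1/(2r)$ in part 2. In either case $L_H(s)$ and $T(s)$ have the same $\alpha_k$-cut for every $k\in K$. From now on, consider only indices $k$ with $k-1,k\in K$. We claim:

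$(*)$ If $u\in(w_{k-1},w_k]$ belongs to the $\alpha_k$-cut of the degree of a path of $H$ along a nonempty string $s$, then $u\in V_{k,m(s)}$.

Indeed, this degree has view $\bullet$ at $(\alpha_{k-1},u)$. By (3) at $w_{k-1}$, no nonempty string has view $\mathbf 1$ there. Proposition 2(3) gives $T(s)(u)>\alpha_{k-1}>h_{k-2}$, and (4) proves the claim.

*Choice of states.* For each arrangement $\pi$ of tokens $2,\dots,n$ on states $2,\dots,n$, choose a nonempty string $x_\pi\in\{a,b\}^*$ that produces it. Choose also a string $y_\pi$ with exactly $n-1$ occurrences of $c$ which, applied after $x_\pi$, erases tokens $n,n-1,\dots,2$ in this order.

By (3), $T(x_\pi y_\pi)$ has view $\mathbf 1$ at $(\alpha_k,w_{k-1})$. Hence $H$ has a path $P_{k,\pi}$ along $x_\pi y_\pi$ whose entries all have nonempty $\alpha_k$-cuts contained in $(w_{k-1},1]$. Let $q(k,\pi)$ be its state after $x_\pi$.

Consider the part of $P_{k,\pi}$ along a nonempty prefix $s$. By (3) and Proposition 2(1), its degree does not have view $\mathbf 1$ at $(\alpha_k,w_k)$. Its $\alpha_k$-cut therefore meets $(w_{k-1},w_k]$, and $(*)$ gives:

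$(**)$ This cut meets $V_{k,m(s)}$ and has no point to the left of $V_{k,m(s)}$.

*The states are distinct.* Suppose first that $q(k,\pi)=q(k',\pi')$ with $k<k'$. Follow $P_{k,\pi}$ along $x_\pi$, and then $P_{k',\pi'}$ along $y_{\pi'}$. By $(**)$, the $\alpha_k$-cut of the first part contains some $u\in V_{k,n}$. Every entry of the second part has a point above $w_{k'-1}\ge u$ in its $\alpha_{k'}$-cut, and hence in its $\alpha_k$-cut. So $u$ belongs to the $\alpha_k$-cut of the whole path, and $(*)$ gives $m(x_\pi y_{\pi'})=n$. But $y_{\pi'}$ erases the contents of all of the states $2,\dots,n$, so $m(x_\pi y_{\pi'})=1$. This is a contradiction.

Suppose next that $q(k,\pi)=q(k,\pi')$. For $1\le t\le n-1$, let $y$ be the prefix of $y_\pi$ that ends with its $t$-th $c$. By $(**)$, the cut of $P_{k,\pi}$ along $x_\pi y$ contains some $u\in V_{k,n-t}$. Also by $(**)$, $u$ lies strictly to the left of the cuts of $P_{k,\pi}$ along $x_\pi$ and of $P_{k,\pi'}$ along $x_{\pi'}$. Thus $u$ belongs to the cut of the meet of the entries of $P_{k,\pi}$ along $y$. It therefore stays in the cut of the path when the first part is replaced by that of $P_{k,\pi'}$.

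By $(*)$, $m(x_{\pi'}y)=n-t$. Since this holds for every $t$, the $t$-th $c$ of $y_\pi$ erases token $n+1-t$ under both arrangements. Events move contents independently of their labels, so $\pi=\pi'$.

All the states $q(k,\pi)$ are therefore distinct. There are infinitely many in part 1 and $(r-1)(n-1)!$ in part 2. ∎

**Remark 1.** Part 1 is specific to generated languages. By local finiteness [6], the accessible state pairs form a finite deterministic automaton, which *marks* $T$ when given suitable final degrees.

### B. A Construction for Finitely Many Levels

The linear dependence on $r$ in Theorem 1 is optimal, and so is the order $n\log n$ of the exponent.

**Theorem 2.** If $G_0,G_1$ are $n$-state BFDESs with $e$ events and $r$-level entries, then $T$ is generated by a BFDES with normal entries and at most $2r(4N)^{2n+2}$ states.

*Proof:* For $1\le k\le r$, write $\mu^{(k)}=\{u:\mu(u)\ge k/r\}$. For an $r$-level degree this is a nonempty compact cut. Let $\ell_k(s)$ and $\rho_k(s)$ be the minimum and maximum of $T(s)^{(k)}$.

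The minima of the $k$-th cuts of the two state vectors evolve by ordinary max-min products. They take at most $N^{2n}$ values, and they determine $\ell_k(s)$. The same holds for the maxima and $\rho_k(s)$. Neither $\ell_k(s)$ nor $\rho_k(s)$ increases when $s$ is extended.

We build $H$ from disjoint deterministic components, each started with degree $\frac11$, and one *exit state* with no outgoing transitions. For each $k$ there are two kinds of components.

*The lower component* records the vectors of minima. The transition that completes a string $s$ has membership $1$ at $\ell_k(s)$, and membership $(k-1)/r$ at $0$ if $\ell_k(s)>0$. The $j$-th cut of the degree of its run along $s$ is $\{\ell_k(s)\}$ for $j\ge k$, and $\{0,\ell_k(s)\}$ for $j<k$.

*The upper components* are indexed by pairs $(I,z)$. Here $z$ is one of the $2N$ entries, with degree $\mu_z$. The set $I$ is one of the at most $8N+1$ points and intervals into which the extreme points of the $k$-th cuts of all entries divide $[0,1]$. Whether an entry has view $\mathbf 0$, view $\mathbf 1$, or neither is constant on $I$. Among the entries of the last kind, assign $\bullet$ to $z$ and $\circ$ to the others.

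The component records the vectors of maxima, and the two vectors of views computed from this assignment. The transition that completes $s$ has membership $1$ at $0$, and membership $k/r$ at $\rho_k(s)$ if $\rho_k(s)>0$. If the computed view of $T(s)$ is $\bullet$, the same event also leads to the exit state. This exit transition has membership $1$ at $0$ and $k/r$ at the nonzero points of $E=I\cap\mu_z^{(k)}$.

By Proposition 1(2), the sets $E$ emitted on completing $s$ have union exactly $T(s)^{(k)}$. In particular, $E\subseteq[0,\rho_k(s)]$. For $j\le k$, the $j$-th cut of an upper run is therefore $\{0,\rho_k(s)\}$, and that of an exiting run is $\{0\}\cup E$. For $j>k$, both cuts are $\{0\}$.

Since the components are deterministic, $L_H(s)$ is the join of the degrees of all these runs. By (2), its $j$-th cut is the union of their $j$-th cuts, with the points below the largest minimum removed. That minimum is $\max_{k\le j}\ell_k(s)=\ell_j(s)$.

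Every remaining point lies in $T(s)^{(k)}$ for some $k\ge j$, and hence in $T(s)^{(j)}$. Conversely, the exits of level $j$ supply all of $T(s)^{(j)}$. Thus $L_H=T$. The number of states is at most
$$1+r\bigl(1+2N(8N+1)\bigr)(4N)^{2n}\le 2r(4N)^{2n+2}. \qquad∎$$

**Corollary 1.** Let $n\ge2$, $e\ge3$ and $0<\varepsilon\le1/8$. Let $C(n,\varepsilon)$ be the least number of states that suffices to approximate $T$ with error at most $\varepsilon$, for every pair of $n$-state, $e$-event BFDESs with upper semicontinuous normal entries. Then
$$\frac{(n-1)!}{4\varepsilon}\ \le\ C(n,\varepsilon)\ \le\ \frac{4(4N)^{2n+2}}{\varepsilon}.$$

*Proof:* For the lower bound, use Theorem 1 with $r=\lceil1/(2\varepsilon)\rceil-1$, and let any further events be identities. Then $\varepsilon<1/(2r)$ and $r-1\ge1/(4\varepsilon)$.

For the upper bound, take $r=\lceil1/\varepsilon\rceil\le2/\varepsilon$ and round all memberships down to multiples of $1/r$. The entries become $r$-level. Since $\sqcap$ and $\sqcup$ use only suprema and minima of memberships, $T$ changes by at most $\varepsilon$. Now apply Theorem 2. ∎

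## IV. Supervisory Control with One Non-Convex Degree

The degrees in Theorem 1 have many peaks. We now keep one system $G$ within NCFD, and let the other be a one-state system $G_\nu$ with initial degree $\nu$ and loops of degree $\frac11$. Throughout this section, $T(s)=L_G(s)\sqcap\nu$.

### A. Lower Bound Theorem

**Theorem 3.** Let $\nu$ be normal and not convex, and let $n\ge6$ and $e\ge2$.

1. For $J$ finite or $J=[0,1]$, there is an $n$-state, $e$-event BFDES $G$ over NCFD such that every BFDES generating $T$ has at least $2^{n-5}$ states.
2. If $J=[0,1]$ and $\nu$ is upper semicontinuous, the bound can be raised to $2^{(e-1)(n-5)^2}$.

We adapt the fooling-set method [9] so that different pairs of strings may be observed at different points.

**Lemma 1.** Let $p_t=(\alpha_t,u_t)$, $0\le t<M$, be nondecreasing in both coordinates, and suppose that $\nu$ has view $\circ$ at each $p_t$. Let $x_t,y_t$ be nonempty strings such that, at $p_t$,

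- $T(x_t)$ has view $\circ$;
- $T(x_ty_t)$ has view $\bullet$;
- $T(x_{t'}y_t)$ has view $\circ$ for all $t'>t$.

Then every BFDES $H$ generating $T$ has at least $M$ states.

*Proof:* Since $\nu$ has view $\circ$, no $T(s)$ has view $\mathbf 1$ at $p_t$. So Proposition 2(3) always applies.

Choose a path along $x_ty_t$ whose degree has view $\bullet$ at $p_t$. It has no entry of view $\mathbf 0$ and at least one of view $\bullet$. The latter occurs along $y_t$, because otherwise $T(x_t)$ would have view $\bullet$.

Suppose that the paths for $t<t'$ are in the same state after $x_t$ and $x_{t'}$, respectively. An entry whose view at $p_{t'}$ is not $\mathbf 0$ has a point $v\ge u_{t'}\ge u_t$ of membership greater than $\alpha_{t'}\ge\alpha_t$. Its view at $p_t$ is therefore not $\mathbf 0$ either. Splicing the two paths gives a path along $x_{t'}y_t$ with view $\bullet$ at $p_t$, contrary to the third hypothesis. ∎

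*Proof of Theorem 3:* Put $p=n-5$. The states of $G$ are $g,g',d_0,\dots,d_{p+1},f$, and its events are $a,\sigma_1,\dots,\sigma_{e-1}$. Write $\sigma=\sigma_1$. The following transitions have degree $\frac11$:

- on $a$: $g\to g$, $g'\to g$, $f\to f$, and $d_i\to d_{i+1}$ for $0\le i\le p$;
- on each $\sigma_l$: $g\to g'$, $g\to d_0$, $d_{p+1}\to f$, and $f\to f$.

On $\sigma_l$ there are also *data entries* $d_i\to d_j$, $1\le i,j\le p$, specified below. State $g$ has initial degree $\frac11$. State $f$ will have an initial degree of view $\bullet$ at every point that we use.

At such a point, call a string *alive* if some path along it has only entries of view $\mathbf 1$, and *dead* otherwise. The degree of $f$ always has view $\bullet$ or $\mathbf 1$. So $L_G$ has view $\mathbf 1$ on alive strings and $\bullet$ on dead ones. Where $\nu$ has view $\circ$, the language $T$ therefore has view $\circ$ on alive strings and $\bullet$ on dead ones.

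Choose $u^-<u<u^+$ with $\nu(u)<\beta:=\min\{\nu(u^-),\nu(u^+)\}$.

*Part 1.* Use the single point $(\alpha,u)$, where $\nu(u)<\alpha<\beta$. Give $f$ the initial degree $\frac1u$, and let the data entries form identity matrices. For $S\subseteq\{1,\dots,p\}$ put
$$x_S=\prod_{i=p}^{1}\bigl(\sigma^{[i\in S]}a\bigr),\qquad y_S=\Bigl(\prod_{i=p}^{1}a\,\sigma^{[i\notin S]}\Bigr)a^{p+2}\sigma\sigma .$$
Here the factors are taken in decreasing order of $i$, and $[\cdot]$ is the indicator of a condition.

After $x_S$, the states of view $\mathbf 1$ are $g$ and the $d_i$ with $i\in S$. In $y_S$, the factor with index $i$ brings the original content of $d_i$ to $d_{p+1}$, and passes it to $f$ exactly when $i\notin S$. Contents inserted at $d_0$ during these $p$ factors do not reach $d_{p+1}$ during them. Finally, $a^{p+2}\sigma\sigma$ clears every state except $f$.

Hence $x_{S'}y_S$ is dead if and only if $S'\subseteq S$. List the sets by nondecreasing size and apply Lemma 1 with $M=2^p$.

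*Part 2.* By upper semicontinuity, there are $\gamma<\beta$ and an open interval $U\subset(u^-,u^+)$ on which $\nu<\gamma$. Let $D=(e-1)p^2$ and $M=2^D$. Choose
$$u_0<\dots<u_{M-1}\ \text{ in }U,\qquad \gamma<\alpha_0<\dots<\alpha_M<\beta .$$
Then $\nu$ has view $\circ$ at each $p_t=(\alpha_t,u_t)$. Give $f$ the constant function $1$ as its initial degree.

Identify the data entries $z=(l,i,j)$ with $D$ binary positions, and let $t_z$ be bit $z$ of $t$. Give entry $z$ the piecewise linear degree determined by
$$\mu_z(0)=0,\qquad \mu_z(u_t)=\alpha_{t+t_z}\quad(0\le t<M),\qquad \mu_z(1)=1 .$$
It is nondecreasing, so it belongs to NCFD. Its view at $p_t$ is $\mathbf 1$ if $t_z=0$, and $\bullet$ if $t_z=1$.

Consider the string
$$\tau_z=\sigma\,a^i\,\sigma_l\,a^{p+1-j}\,\sigma\,a^{p+2},$$
and suppose that the set of states of view $\mathbf 1$ is $\{g\}$ or $\{g,f\}$. After $\sigma a^i$, the only $d$-state in this set is $d_i$. After the further events $\sigma_la^{p+1-j}$, the set contains $d_{p+1}$ exactly when entry $z$ has view $\mathbf 1$; the content newly inserted at $d_0$ has moved at most $p$ steps. The next $\sigma$ passes this information to $f$, and $a^{p+2}$ clears the $d$-states. So $\tau_z$ adds $f$ to the set if $z$ has view $\mathbf 1$, and otherwise leaves the set unchanged.

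Let $x_t$ be $a$ followed by all $\tau_z$ with $t_z=1$, and let $y_t=\sigma\sigma$. At $p_t$, the string $x_t$ is alive and $x_ty_t$ is dead. If $t'>t$, some position $z$ has $t'_z=1$ and $t_z=0$, so $x_{t'}y_t$ is alive at $p_t$. Lemma 1 gives $M$ states. ∎

By part 1, adding any one normal non-convex degree to NCFD rules out composition of polynomial size.

### B. Upper Bound Theorem

**Theorem 4.** Let $G$ be an $n$-state, $e$-event BFDES over NCFD, and let $\nu(0)=1$. Then $T$ is generated by a BFDES with normal entries and at most $2^N(2N)^n+1$ states. For fixed $e$, this is $2^{en^2+O(n\log n)}$.

*Proof:* Choose a point of membership $1$ in each entry $\mu_z$. These points define an ordinary max-min automaton with at most $N^n$ accessible vectors. Its generated value $\kappa(s)$ does not increase when $s$ is extended, and $L_G(s)(\kappa(s))=1$. By convexity,
$$L_G(s)=L_G(s)^L\ \text{ on }[0,\kappa(s)],\qquad L_G(s)=L_G(s)^R\ \text{ on }[\kappa(s),1]. \tag{5}$$

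For a set $P$ of entries, let $Q_P(s)$ be the set of end states of the paths along $s$ that use only entries in $P$. Then
$$L_G(s)^R=\max_{P:\,Q_P(s)\ne\emptyset}\ \min_{z\in P}\mu_z^R,\qquad L_G(s)^L=\max_{P:\,Q_P(s)=\emptyset}\ \min_{z\notin P}\mu_z^L. \tag{6}$$
The first equality restates the max-min formula over paths. The second is bottleneck duality [12]. Indeed, $L_G(s)^L(u)$ is the minimum, over paths, of the largest $\mu_z^L(u)$ on the path. If $Q_P(s)=\emptyset$, an optimal path contains an entry outside $P$, so the corresponding term is at most $L_G(s)^L(u)$. Equality is attained by $P=\{z:\mu_z^L(u)<L_G(s)^L(u)\}$.

The system $H$ has one exit state and a deterministic component for each $P$. This component starts with degree $\nu$ and records the max-min vector and $Q_P(s)$. The transition that completes $s$ has the degree $\theta_{P,s}$ given by
$$\theta_{P,s}(u)=\begin{cases}1,&u\in\{0,\kappa(s)\},\\ \min_{z\in P}\mu_z^R(u),&u>\kappa(s)\text{ and }Q_P(s)\neq\emptyset,\\ 0,&\text{otherwise.}\end{cases}$$
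If $Q_P(s)=\emptyset$, the same event also leads to the exit state, with degree
$$\eta_{P,s}(u)=\begin{cases}1,&u=0,\\ \min_{z\notin P}\mu_z^L(u),&0<u\le\kappa(s),\\ 0,&\text{otherwise.}\end{cases}$$

We have $\kappa(s\sigma)\le\kappa(s)$, and $Q_P(s\sigma)\ne\emptyset$ implies $Q_P(s)\neq\emptyset$. Formula (2) therefore gives
$$\theta_{P,s}\sqcap\theta_{P,s\sigma}=\theta_{P,s\sigma},\qquad \theta_{P,s}\sqcap\eta_{P,s\sigma}=\eta_{P,s\sigma}.$$
So $L_H(s)$ is the join of the degrees $\nu\sqcap\theta_{P,s}$ and of those $\nu\sqcap\eta_{P,s}$ that are defined.

All these degrees equal $1$ at $0$, so their join is their pointwise maximum. By its definition, $\sqcap$ distributes over pointwise maxima. By (5) and (6), the maximum of the $\theta_{P,s}$ and $\eta_{P,s}$ is $\max\{\frac10,L_G(s)\}=\nu_0\sqcap L_G(s)$. Since $\nu\sqcap\nu_0=\nu$, we obtain $L_H(s)=T(s)$. Finally, there are $2^N$ components, each with at most $N^n2^n$ states. ∎

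**Remark 2.** For $\nu=\nu_0$, Theorems 3 and 4 place the leading coefficient of the exponent between $e-1$ and $e$. The same gap appears in the bounds of [11] on the number of languages of $n$-state nondeterministic automata, where one letter is likewise reserved for addressing. Part 1 of Theorem 3 is a form of the classical exponential cost of complementation [10]. Part 2 goes beyond it by varying the secondary membership level.

### C. Realization of Supervisors

In [1], a supervisor $S$ acting on a plant $F$ produces the closed-loop language
$$L_{S/F}(s\sigma)=L_{S/F}(s)\sqcap L_F(s\sigma)\sqcap S(s)(\sigma).$$
An automaton $R$ *realizes* $S$ if $L_{F\|R}=L_{S/F}$. Over NCFD, equation (1) shows that the supervisor $S(s)(\sigma)=L_G(s\sigma)$ is realized by $G$ itself.

**Corollary 2.** Fix $e\ge2$ fully controllable events, and take the one-state plant $G_{\nu_0}$. For supervisors $S(s)(\sigma)=L_G(s\sigma)$ given by $n$-state BFDESs $G$ over NCFD, the worst-case size of a smallest realization is $2^{\Theta(n^2)}$.

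*Proof:* By [1, Proposition 2], $L_G(s)\sqcap L_G(s\sigma)=L_G(s\sigma)$. The closed-loop language is therefore $L_G\sqcap\nu_0$. The system $G_{\nu_0}\|R$ has as many states as $R$, so Theorem 3 gives the lower bound.

Composition with $G_{\nu_0}$ only meets the initial degrees with $\nu_0$. It therefore leaves the system $H$ of Theorem 4 unchanged, and $R=H$ gives the upper bound. ∎

## V. Intersection vs. Product Automaton: An Illustrative Example

Take the systems of Theorem 1(2) with $n=2$ and $r=4$, and let the points $V_{k,i}$ be $0.05,0.10,\dots,0.40$. Event $a$ changes nothing, and $c$ erases state 2. Table I lists the memberships given by (2). All three degrees also have membership $1$ at $u=1$.

**Table I. The intersection and the product automaton**

| $u$ | 0.05 | 0.10 | 0.15 | 0.20 | 0.25 | 0.30 | 0.35 | 0.40 |
|---|---|---|---|---|---|---|---|---|
| $T(a)$ | 0 | 0.25 | 0 | 0.5 | 0.25 | 0.75 | 0.5 | 1 |
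| $L_{G_0\parallel G_1}(a)$ | 0 | 0.25 | 0.25 | 0.5 | 0.5 | 0.75 | 0.75 | 1 |
| $T(ac)$ | 0.25 | 0 | 0.5 | 0 | 0.75 | 0 | 1 | 0 |

A path responsible for the rise of $T(ac)$ at $0.15$ cannot carry a high peak at $0.15$ after $a$, because that peak would show in $T(a)$. It must carry one at $0.20$. If the same state were also responsible for a later rise, the peak at $0.20$ would survive $c$, although $T(ac)(0.20)=0$. So each rise after the first needs its own state.

For general $r$, the four-state product has error $1/r$ on this example. Reducing the error below half of that value takes at least $r-1$ states.

## VI. Conclusions

Convexity cannot be removed from the composition theorem of [1], even if the product is replaced by an arbitrary finite BFDES. For upper semicontinuous normal degrees, approximation is possible, at a worst-case cost linear in $1/\varepsilon$. A single two-peaked degree in the plant raises the cost of realizing a convex $n$-state supervisor to $2^{\Theta(n^2)}$. The leading constants in the exponents $n\log n$ and $n^2$ remain undetermined.

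## Appendix: Proofs

*1. Proof of Proposition 1.* Let $A,B$ be the two cuts. The point $u$ is the minimum of a point of $A$ and a point of $B$ exactly when one set contains $u$ and the other contains a point at least $u$. All such minima are below $u$ exactly when one of the sets lies below $u$. They are all above $u$ exactly when both sets lie above $u$. This is the stated rule for meets, and the rule for joins is symmetric.

By these rules, changing $\bullet$ to $\circ$ never affects whether a subexpression has view $\mathbf 0$ or $\mathbf 1$. A meet or join with neither of these views has view $\bullet$ exactly when one of its operands does. Part 2 follows by induction on the expression. ∎

*2. Proof of Proposition 2.* An empty cut is absorbing for both operations, and every entry occurs in the expression for some $L_H(\sigma)$. So no entry has an empty cut.

Each of the properties "has view $\mathbf 1$" and "does not have view $\mathbf 0$" turns $\sqcap,\sqcup$ into conjunction and disjunction. A state therefore has either property after $s$ exactly when it is reached by a path all of whose entries have that property. This proves part 1.

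A join has view $\bullet$ only if one of its terms does. A meet has view $\bullet$ exactly when one factor has view $\bullet$ and neither has view $\mathbf 0$. Tracing back from the last event proves part 2.

For part 3, follow the given path. No state on it has view $\mathbf 0$ at the time of the visit. After at least one event, none has view $\mathbf 1$, since the corresponding prefix would then have view $\mathbf 1$. By induction, every state visited from the first entry of view $\bullet$ onward has view $\bullet$. The final join thus has view $\bullet$ or $\mathbf 1$, and the latter is excluded. ∎
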